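\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Sylvester matrices, numerical coprimeness\\ and Littlewood's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how ill-conditioned the Sylvester matrix of two numerically coprime complex polynomials can be. Let the degree bounds be $m\ge n$, and let the relative distance to a pair with a common root, in the maximum norm on the unit circle, be at least $1/\kappa$. For $e\le\kappa\le e^n$ the worst euclidean condition number is of exact order $\kappa^2L^\gamma N^{1-\gamma}$, where $L=\log\kappa$ and $N=\min(L,\log(en/L))$. Here $\gamma$ is the exponent in Littlewood's problem on the spherical derivative of polynomials, known to equal the Carleson--Jones exponent of conformal mapping. The best constant $C_n$ for which the bound $C_n\kappa^2$ holds for all $\kappa$ is of exact order $n^\gamma$.
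\end{abstract}

\section{Introduction}

Let $\C_n[z]$ denote the complex polynomials of degree at most $n$, and let $r=p/q$ with $p\in\C_m[z]$ and $q\in\C_n[z]$. Before computing with $r$ in finite precision one wants to know that $p$ and $q$ are far from having a common root. Otherwise $r$ may have Froissart doublets or poles with tiny residues, and its coefficients may be poorly determined by its values.

Beckermann, Labahn and Matos \cite{BLM} compared three indicators of such behaviour:
\begin{itemize}
\item the condition number of the Sylvester matrix $S(p,q)$, a variant of which defines the well-conditioned rational functions of \cite{BM};
\item the distance $\epsilon(p,q)$ to the pairs with a common root \cite{BL,Cor};
\item the spherical derivative $\rho(r)=|r'|/(1+|r|^2)$.
\end{itemize}
Their inequalities lead from the first indicator to the second, and from the second to the third. The first is the one delivered by a singular value decomposition, and it controls the sensitivity of the Pad\'e map \cite{BM}. The second is the true measure of coprimeness. One would therefore like to know exactly how far apart the two can be. For real Toeplitz or Hankel matrices the structured and unstructured distances to singularity agree \cite{Ru}. For Sylvester matrices they do not: the pair $z^n$, $((z-1)/2)^n$ has $\epsilon=3^{-n}$ and a condition number of roughly $8^n$ \cite{BL,BLM}.

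The closest earlier result is due to Fricain, Hartmann, Ross and Timotin \cite[Theorem~6.3]{FHRT}. They bound $\|S(p,q)^{-1}\|$ by a multiple of $\delta^{-2}$, where $\delta$ is the smallest modulus of one polynomial at a root of the other. Their constant depends on the leading coefficients, and their proof makes it at least exponential in the degrees. A related question for bounded analytic functions is the size of solutions in the corona theorem. There Uchiyama obtained the upper bound $\delta^{-2}\log(1/\delta)$, see \cite{Tr2}, and Treil \cite{Tr1} the lower bound $\delta^{-2}\log\log(1/\delta)$.

In this paper we find the worst condition number up to absolute constants, jointly in the degree and in the relative distance $1/\kappa$ to a common root, for $e\le\kappa\le e^{\min(m,n)}$. Our upper bound holds for larger $\kappa$ as well. The answer is governed by the third indicator. Littlewood \cite{Li} asked for the growth of
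\begin{equation}\label{gamma}
\varphi(n)=\sup_{P\in\C_n[z]}\int_{|z|<1}\rho(P)\,dA,\qquad\text{that is, for}\qquad
\gamma=\limsup_{n\to\infty}\frac{\log\varphi(n)}{\log n}.
\end{equation}
Lewis and Wu \cite{LW} proved that $\gamma<1/2$, and Eremenko \cite{Er} that $\gamma>0$. Our proofs use nothing else about $\gamma$. Beliaev and Smirnov \cite{BS1} identified $\gamma$ with the Carleson--Jones exponent \cite{CJ}, which describes the lengths of Green lines and the coefficients of bounded univalent functions. This exponent exceeds $0.23$ by \cite{BS2}, and is less than $1/4$ by the recent preprint \cite{BIPS}. Its value is unknown. We show that
$$
\sup_{p,q}\ \frac{\cond(S(p,q))}{\kappa(p,q)^2}\quad\text{is of exact order}\quad \min(m,n)^\gamma ,
$$
where $1/\kappa(p,q)$ is the relative distance to a common root. Thus finding the sharp exponent in the singular value test for coprimeness is equivalent to the problems of Littlewood and of Carleson and Jones.

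The results are stated in \S 2 and proved in \S 3. Some open questions are collected in \S 4.

\section{Main results}

We write $\D$ for the open unit disk, $\T$ for its boundary, $D(a,r)$ for a closed disk, and $sD(a,r)=D(a,sr)$. The letters $c,C$ denote positive absolute constants which may change at each occurrence. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function refer to normalized arc length on $\T$, so that $\|p\|_2$ is the euclidean norm of the coefficients of a polynomial $p$. Matrix norms and condition numbers are spectral.

\subsection{Coprimeness and the Sylvester condition number}

\begin{definition}
For $p\in\C_m[z]$ and $q\in\C_n[z]$, let $S(p,q)$ be the matrix in the monomial bases of
$$
\C_{n-1}[z]\times\C_{m-1}[z]\ni(u,v)\mapsto pu+qv\in\C_{m+n-1}[z].
$$
With $\|(p,q)\|_\infty=\max(\|p\|_\infty,\|q\|_\infty)$ we put
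$$
\epsilon(p,q)=\inf_{z\in\C}\max\Big\{\frac{|p(z)|}{\max(1,|z|^m)},\frac{|q(z)|}{\max(1,|z|^n)}\Big\},\qquad
\kappa(p,q)=\frac{\|(p,q)\|_\infty}{\epsilon(p,q)} .
$$
\end{definition}

The quantity $\epsilon$ is called $\epsilon_1$ in \cite{BLM}. It vanishes exactly when $S(p,q)$ is singular, that is, when $p$ and $q$ have a common root, possibly at infinity. It is also the $\|\cdot\|_\infty$-distance to the set of such pairs. Indeed, one inequality follows from $|p(z)|\le\|p\|_\infty\max(1,|z|^m)$, and the other by changing only the constant or only the leading coefficients.

\begin{theorem}\label{main}
Let $m\ge n\ge1$ and $\kappa\ge e$, and put
$$
L=\min(n,\log\kappa),\qquad N=\min\big(L,\log(en/L)\big).
$$
{\bf (a)} Every pair $(p,q)\in\C_m[z]\times\C_n[z]$ with $\kappa(p,q)\le\kappa$ satisfies
$$\cond(S(p,q))\le C\,\kappa^2L^\gamma N^{1-\gamma}.$$
{\bf (b)} If $\kappa\le e^n$, then there is such a pair with
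$$\cond(S(p,q))\ge c\,\kappa^2L^\gamma N^{1-\gamma}.$$
\end{theorem}

The factor $L^\gamma N^{1-\gamma}$ never exceeds $\log\kappa$, so numerical coprimeness implies good conditioning whatever the degrees. The factor is of order $\log\kappa$ for $\kappa\le n$, of order $L^\gamma(\log n)^{1-\gamma}$ for $n\le\kappa\le e^{\sqrt n}$ and $n\ge2$, and equal to $n^\gamma$ for $\kappa=e^n$.

\begin{remark}
Theorem~\ref{main} also holds for the rectangular matrix $S^{(1)}(p,q)$ of \cite{BM,BLM}, in which $u$ and $v$ have one more coefficient. For (a) use $\|S^{(1)}\|\le\sqrt2\|(p,q)\|_\infty$ and the bound $\|(S^{(1)})^\dagger\|\le2\|S^{-1}\|$ from \cite[Theorem~2.3]{BLM}. The proof of (b) makes no use of the degrees of $u$ and $v$.
\end{remark}

\subsection{Structured distance to singularity}

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $S(p,q)$, and let $\sigma_{\rm str}$ be its distance to the singular Sylvester matrices with the same $m,n$.

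\begin{corollary}\label{cor}
For $m\ge n\ge1$, the supremum of $\cond(S(p,q))/\kappa(p,q)^2$ over all pairs with $\epsilon(p,q)>0$ is $\asymp n^\gamma$. For $m=n$ we have
$$
\sigma_{\min}\le\sigma_{\rm str}\le C\,n^{\gamma/2}\sqrt{\sigma_{\min}\sigma_{\max}},
$$
and for every $n$ the factor $n^{\gamma/2}$ is optimal up to an absolute constant.
\end{corollary}

\subsection{Spherical derivatives and sums of residues}

The link between \eqref{gamma} and the Sylvester matrix is an extremal problem for residues.

\begin{definition}
A pair $(f,g)$ of analytic functions in $\D$ is \emph{admissible} if the set $\{z\in\D:|f(z)|\le1\}$ is compact and $|g|\le1$ on it. We then write $\langle f,g\rangle$ for the sum of the residues of $g/f$ in $\D$. A \emph{polynomial pair} is an admissible pair $(P,Q)$ of polynomials such that $P$ is nonconstant and $|P|>1$ on $\C\setminus\D$. For $x\ge1$ let
\begin{align*}
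\RR(x)&=\sup\{|\langle P,Q\rangle| : (P,Q)\text{ a polynomial pair of degrees}\le x\},\\
\Lambda(x)&=\sup\{J(P): P\text{ monic},\ 1\le\deg P\le x\},\qquad J(P)=\int_{|P|<1}|P'|\,dA .
\end{align*}
\end{definition}

\begin{theorem}\label{power}
For integers $n\ge1$ and real $x\ge1$ we have $\varphi(n)\asymp n^\gamma$ and $\RR(x)\asymp\Lambda(x)\asymp x^\gamma$.
\end{theorem}

Since $J(P)$ is the mean length of the curves $|P|=t$, $0<t<1$, this says that estimating $\oint Q/P\,dz$ by the length of the contour loses only a constant in the worst case. The factor $N^{1-\gamma}$ in Theorem~\ref{main}(b) is obtained by composing a nearly extremal polynomial pair with the following one.

\begin{theorem}\label{layers}
There is an absolute constant $C_0\ge8$ such that for every integer $M\ge1$ some admissible pair satisfies $|\langle f,g\rangle|\gtrsim M$,
$$
|f|,|g|\le e^{C_0M}\ \text{ in }\D,\qquad\text{and}\qquad \log\frac1{|z|}\ge2e^{-C_0M}\ \text{ where }|f(z)|\le1 .
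$$
\end{theorem}

\section{Proofs of Theorems}

We begin with Theorem~\ref{power}, which is needed for both parts of Theorem~\ref{main}. The standard facts we use from potential theory and Hardy spaces can be found in \cite{Ga,GM,Ra}.

The pair $(2z,1)$ shows that $\RR(x)\ge1/2$. For monic $P$ the set $\{|P|\le1\}$ has capacity $1$, and hence area at most $\pi$. It is connected if and only if it contains all critical points of $P$, and then its diameter is at most $4$. Since $\int_{|P|<1}|P'|^2dA=\pi\deg P$, we have $\pi\le\Lambda(x)\le\pi\sqrt x$.

Part (a) of the first lemma adapts the variation of critical values used by Eremenko and Hayman \cite{EH}; see also \cite{BMS}.

\begin{lemma}\label{basic}
{\bf (a)} In the definition of $\Lambda$ we may require $\{|P|\le1\}$ to be connected.\\
{\bf (b)} If $D$ is a disk of radius $r$, $\lambda\ge1$, and $f$ is analytic with $|f|\le e^\lambda$ on $2D$, then
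$\int_{D\cap\{|f|\le1\}}|f'|\,dA\lesssim r\Lambda(C\lambda)$.\\
{\bf (c)} $\Lambda(n)\lesssim\varphi(n)\lesssim\Lambda(n+1)$.
\end{lemma}

\begin{proof}
(a) By translation it suffices to consider monic polynomials of degree $k\ge2$ whose zeros sum to $0$. We parametrize them by $P(0)$ and the critical points $c_1,\dots,c_{k-1}$, where $\sum c_i=0$. The polynomial map $V=(P(c_i))_i$ from this copy of $\C^{k-1}$ to $\C^{k-1}$ is proper. Indeed, if all $|V_i|\le t$, then the zeros lie in the connected set $\{|P|\le t\}$, of diameter at most $4t^{1/k}$.

Suppose that $|V_1(P_0)|>1$. Let $Y$ be an irreducible component through $P_0$ of the set $\{V_i=V_i(P_0),\ i\ge2\}$. Then $Y$ is an algebraic curve on which $V_1$ is proper. Its normalization is a compact Riemann surface with finitely many punctures, at which $V_1=\infty$. The function
$$
J(P)=\int_\D\sum_{P(z)=w}\frac{1}{|P'(z)|}\,dA(w)
$$
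is bounded and continuous on it. It is subharmonic on $\{|V_1|>1\}$, because there the solutions of $P(z)=w$ are simple and locally analytic in $P$ for every $w\in\D\setminus\{V_2,\dots,V_{k-1}\}$. The punctures are removable, so the maximum principle gives $P\in Y$ with $|V_1(P)|=1$ and $J(P)\ge J(P_0)$. We treat the other critical values in turn.

(b), (c) Let $T$ be any polynomial of degree less than $k$, and put $U=T/4+(z/2)^k$. As $U(2z)$ is monic, $J(U)\le2\Lambda(k)$. On $\D\cap\{|T|\le2\}$ we have $|U|<1$ and $|T'|\le4|U'|+2$. Therefore
\begin{equation}\label{local}
\int_{\D\cap\{|T|\le2\}}|T'|\,dA\le10\Lambda(k).
\end{equation}
For (b), rescale to $D=D(0,1)$ and apply \eqref{local} to a Taylor polynomial $T$ of $f$, of degree $O(\lambda)$, with $|f-T|,|f'-T'|\le1$ on $D$. Applying \eqref{local} to $2^{-j}T$, $j\ge0$, and summing with weights $4^{-j}$ gives $\varphi(n)\le20\Lambda(n+1)$. Finally, if $P$ is monic and $\{|P|\le1\}$ is connected and contains $a$, then $\int_\D\rho(P(a+4z))\,dA\ge J(P)/8$. By (a), $\Lambda(n)\le8\varphi(n)$.
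\end{proof}

Composition was already used for lower bounds in \cite{Er,CJ}. For admissible pairs it behaves particularly well.

\begin{lemma}\label{compose}
Let $(P,Q)$ be a polynomial pair of degrees at most $x$.\\
{\bf (a)} $\pi|\langle P,Q\rangle|\le\capa\{|P|\le1\}\,\Lambda(x)$. In particular $\RR\le\Lambda$.\\
{\bf (b)} If $(f,g)$ is admissible, then for some $\omega\in\T$ the admissible pair $(f_1,g_1)=(P(\omega f),Q(\omega f)g)$ satisfies
$|\langle f_1,g_1\rangle|\ge|\langle P,Q\rangle|\,|\langle f,g\rangle|$. In particular $\RR(2xy)\ge\RR(x)\RR(y)$ for $x,y\ge1$.
\end{lemma}

\begin{proof}
(a) For almost all $t\in(0,1)$, the residue theorem shows that the curve $|P|=t$ has length at least $2\pi t|\langle P,Q\rangle|$. Integrating in $t$ gives $\pi|\langle P,Q\rangle|\le J(P)$. It remains to rescale $P$ to a monic polynomial.

(b) Admissibility follows from $\{|f_1|\le1\}\subset\{|f|\le1\}$. Write $Q(w)/P(w)=\sum_kc_kw^k$ for $|w|\ge1$, so that $c_{-1}=\langle P,Q\rangle$. Integrating over a circle in $\D$ which surrounds $\{|f|\le1\}$, we find
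$$\langle f_1,g_1\rangle=\sum_kc_k\omega^k\frac1{2\pi i}\oint f^kg\,dz .$$
Thus $\langle P,Q\rangle\langle f,g\rangle$ is a Fourier coefficient of this function of $\omega$.
\end{proof}

For the next two lemmas let $E\ni0$ be a continuum of capacity $1$ with connected complement. Let $G$ be its Green function with pole at infinity, extended by $0$ on $E$. Then $E\subset D(0,4)$ and
$$\log(|z|/4)\le G(z)\le\log(|z|+4).$$
Put $G^*(z,r)=\max_{D(z,r)}G$. Beurling's projection theorem gives
\begin{equation}\label{beurling}
G^*(z,r)\lesssim(r/R)^{1/2}G^*(z,R)\qquad(z\in E,\ 0<r\le R\le20).
\end{equation}
Fix $K=3/\gamma\ge6$. We call a disk $D(z,r)$ with $z\in E$ and $r\le20$ \emph{$t$-regular} if
$$
t\le G^*(z,r)<2t\qquad\text{and}\qquad G^*(z,sr)\le s^KG^*(z,r)\quad\text{for all }s\ge1 .
$$
This forces $t<4$. Suppose that $D(z,r)$ and $D(z',r')$ are $t$-regular, with $r'\le r$ and $|z-z'|\le sr$ for some $s\ge1$. Then \eqref{beurling} at $z'$ gives $t\lesssim(r'/r)^{1/2}G^*(z,2sr)$, and hence
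\begin{equation}\label{radii}
r\lesssim s^{2K}r' .
\end{equation}

\begin{lemma}\label{packing}
For any finite family of disjoint $t$-regular disks $D_j=D(z_j,r_j)$ we have $\sum r_j\lesssim\RR(C/t)$.
\end{lemma}

\begin{proof}
We construct a polynomial pair with a positive residue of size $r_j$ near many of the $D_j$.

\emph{Step 1: interaction of the disks.} Let $\beta_j(z)=r_j/(r_j+|z-z_j|)$. Fix $z$ and $k\ge0$, and consider the indices with $2^{-k-1}<\beta_j(z)\le2^{-k}$. By \eqref{radii} with $s=2^{k+2}$, their radii lie in $O(k+1)$ dyadic intervals. By disjointness each interval accounts for $O(4^k)$ disks. Since $\sum(k+1)4^k8^{-k}<\infty$,
\begin{equation}\label{marc}
\sum_j\beta_j(z)^3\le C\qquad(z\in\C).
\end{equation}
Moreover $\beta_k\lesssim\beta_k(z_j)$ on $2D_j$ for all $j,k$. This is clear if $|z_k-z_j|\ge4r_j$, and otherwise it holds because $r_k\gtrsim r_j$ by \eqref{radii}.

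\emph{Step 2: peak polynomials.} Choose $\zeta_j\in D_j$ with $G(\zeta_j)=t$, and let $\delta_j=\dist(\zeta_j,E)\le r_j$. Applying \eqref{beurling} at a nearest point of $E$ gives $t\lesssim(\delta_j/r_j)^{1/2}G^*(z_j,3r_j)$, so $\delta_j\asymp r_j$. By Harnack's inequality, $G\le2t$ on $B_j=D(\zeta_j,\delta_j/3)\subset2D_j$. We claim that there are polynomials $h_j$ with
\begin{equation}\label{peak}
\deg h_j\le C/t,\qquad h_j(\zeta_j)=1,\qquad |h_j|\le C\beta_je^{CG/t}\ \text{ in }\C .
\end{equation}
We use a polynomial approximation of the Cauchy kernel in the manner of Dzyadyk. Let $\Phi$ be the exterior conformal map, with $G(\Phi(w))=\log|w|$. Write $\zeta_j=\Phi(w_1)$ and put $w_0=e^{3t}w_1$. By Koebe's theorems, $t|\Phi'(w_0)|\asymp r_j$ and $|\Phi(w_0)-\zeta_j|\lesssim r_j$. If $G(z)\le2t$, then
$$
H(z,w)=\frac{t\,w\Phi'(w)}{\Phi(w)-z}=t\sum_{k\ge0}F_k(z)w^{-k}\qquad(|w|>e^{2t}),
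$$
where $F_k$ is the Faber polynomial of degree $k$. The one-quarter theorem gives $|H(z,w)|\le4t/(1-e^{-t})\le C$ for $|w|=e^{3t}$.

The de la Vall\'ee Poussin mean of order $d$ of this series keeps the terms with $k\le d$, deletes those with $k\ge2d$, and increases the maximum on a circle by a factor of at most $3$. Its value at $w_0$ is a polynomial $T(z)$ of degree less than $2d$. By the Schwarz lemma,
$$|T(z)|\le C,\qquad|T(z)-H(z,w_0)|\le Ce^{-td}\qquad\text{if }G(z)\le2t .$$
Now $|\partial_zH(\zeta_j,w_0)|\gtrsim1/r_j$. Hence Cauchy's estimate on $B_j$ gives $|T'(\zeta_j)|\gtrsim1/r_j$ for a suitable $d\le C/t$. The Bernstein--Walsh inequality gives $|T|\le Ce^{2dG}$. Thus
$$h_j(z)=\frac{T(z)-T(\zeta_j)}{T'(\zeta_j)(z-\zeta_j)}$$
satisfies \eqref{peak}, directly outside $B_j$ and by the maximum principle inside.

\emph{Step 3: the denominator.} Let $\theta>0$ be small. Select each index independently with probability $\theta$. Then discard each selected $j$ for which the sum of $\beta_k(z_j)^3$ over the other selected $k$ exceeds $2C\theta$, with $C$ as in \eqref{marc}. By Markov's inequality each index survives with probability at least $\theta/2$. So there is an index set $I$ with
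$$
\sum_{j\in I}r_j\ge\frac\theta2\sum_jr_j,\qquad \sum_{k\in I\setminus\{j\}}\beta_k^3\le C\theta\quad\text{on }B_j\quad(j\in I).
$$
Define
$$
P(z)=\sum_{j\in I}\frac{z-\zeta_j}{r_j}\,h_j(z)^4+\Big(\frac z{100}\Big)^l .
$$
The $j$th term is at most $C\beta_j^3e^{CG/t}$ in modulus. It is thus bounded on $B_j$, and it vanishes at $\zeta_j$ with derivative $1/r_j$. Since $B_j\subset D(0,50)$, all other terms together are $O(\theta)$ on $B_j$ if $2^{-l}\le\theta$. We fix $\theta$ as a sufficiently small absolute constant. By Rouch\'e's theorem and Cauchy's estimate, $P$ then has a zero $\xi_j\in\frac12B_j$ with $|P'(\xi_j)|\asymp1/r_j$ for every $j\in I$.

By \eqref{marc}, the sum over $I$ is at most $C(|z|+4)^{C/t}$. We may therefore choose $l\le C/t$, with a larger $C$, so that also $|P(z)|>1$ for $|z|\ge200$.

\emph{Step 4: the numerator.} Let $l_j(z)=P(z)/(P'(\xi_j)(z-\xi_j))$. On $\{|P|\le1\}$ we have $|l_j|\lesssim\beta_j$, again directly outside $B_j$ and by the maximum principle inside. By \eqref{marc},
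$$
Q=c\sum_{j\in I}\frac{P'(\xi_j)}{|P'(\xi_j)|}\,l_j^3
$$
satisfies $|Q|\le1$ on $\{|P|\le1\}$ for a suitable $c$. The only finite pole of $l_j^3/P$ is $\xi_j$, with residue $1/P'(\xi_j)$. So the residues of $Q/P$ sum to $c\sum_I|P'(\xi_j)|^{-1}\gtrsim\sum_jr_j$. The polynomial pair $(P(200z),Q(200z))$ proves the lemma.
\end{proof}

\begin{lemma}\label{cover}
For $x\ge1$, the set $E$ can be covered by finitely many disks $D$, with $G\le1/x$ on each $2D$, whose radii sum to at most $CW(x)$, where
$$W(x)=\sum_{1\le2^k\le4x}2^{k/K}\RR(Cx/2^k).$$
\end{lemma}

\begin{proof}
For $z\in E$ let $d(z)=\dist(z,\{G=1/x\})$, which is bounded away from $0$. Choose $r(z)$ to maximize $G^*(z,r)/r^K$ over $r\ge d(z)$. Since $G^*(z,15)\ge1$ and $G^*(z,r)\le\log(r+8)$, we have $d(z)\le15$ and $r(z)\le20$. Define $k=k(z)\ge0$ by $2^k\le xG^*(z,r(z))<2^{k+1}$. By maximality, $D(z,r(z))$ is $(2^k/x)$-regular and $(r(z)/d(z))^K<2^{k+1}$.

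Fix $k$. By Vitali's lemma we can select finitely many disjoint disks $D(z_j,r_j)$ from those with $k(z)=k$, so that each of the latter meets a selected one with $r(z)\le2r_j$. We attach $z$ to such a $j$. Then $|z-z_j|\le3r_j$, and $r(z)\asymp r_j$ by \eqref{radii}. Hence $d(z)\ge2c\,2^{-k/K}r_j$. The points attached to $j$ can be covered by $O(2^{2k/K})$ disks of radius $c\,2^{-k/K}r_j$ centered at such points. These disks have the required property, and their radii sum to $O(2^{k/K}r_j)$. Now sum over $j$ by Lemma~\ref{packing}, and then over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
By Lemma~\ref{basic}(c), $\limsup\log\Lambda(x)/\log x=\gamma$. Let $x,y\ge1$, and let $P$ be monic of degree at most $xy$, with $E=\{|P|\le1\}$ connected and containing $0$. Then $G=\log^+|P|/\deg P$, so $|P|\le e^y$ on the doubled disks of Lemma~\ref{cover}. By Lemma~\ref{basic}(a),(b),
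\begin{equation}\label{sub}
\Lambda(xy)\lesssim W(x)\Lambda(Cy).
\end{equation}
Taking $y=1$ gives $\Lambda(x)\lesssim W(x)\lesssim x^{\gamma/3}\RR(Cx)$. Since $\gamma>0$, there is therefore an $x_0\ge1$ with $\RR(x_0)\ge(2x_0)^{\gamma/2}$. Iterating Lemma~\ref{compose}(b) and using monotonicity, we get $\RR(sy)\gtrsim s^{\gamma/2}\RR(y)$ for all $s,y\ge1$. The $k$th term of $W(x)$ is consequently $\lesssim2^{-k\gamma/6}\RR(Cx)$, and so
\begin{equation}\label{chain}
\RR(x)\le\Lambda(x)\lesssim W(x)\lesssim\RR(Cx).
\end{equation}

By \eqref{sub} and \eqref{chain}, $\Lambda(xy)\le C\Lambda(Cx)\Lambda(Cy)$ for some $C\ge1$. With this $C$ the nondecreasing function $a(x)=C\Lambda(C^2x)$ is submultiplicative. Its upper growth exponent is $\gamma$, which forces $a(x)\ge x^\gamma$ for every $x\ge1$. Thus $\Lambda(x)\gtrsim x^\gamma$.

In the other direction, $\RR(x)^j\le2\RR((2x)^j)\le2\Lambda((2x)^j)$ by Lemma~\ref{compose}. Letting $j\to\infty$ gives $\RR(x)\le(2x)^\gamma$. The theorem now follows from \eqref{chain} and Lemma~\ref{basic}(c).
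\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Put $\Psi=L^\gamma N^{1-\gamma}\ge1$. We scale so that $\|(p,q)\|_\infty=\kappa$, whence $\epsilon(p,q)\ge1$ and $\|S\|\le\sqrt2\kappa$. Given $u\in\C_{n-1}[z]$, $v\in\C_{m-1}[z]$ and $h=pu+qv$, we have to show that $\|u\|_2+\|v\|_2\lesssim\kappa\Psi\|h\|_2$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define
$$
\chi=\chi_0\Big(\frac{|q|^2}{\max(1,|z|^{2n})}\Big),\qquad
\psi=\frac uq-\frac{\chi h}{pq}=\frac{(1-\chi)h}{pq}-\frac vp .
$$
In $\overline\D$ we have $|p|\ge1$ on the support of $\chi$ and $|q|\ge1/2$ on that of $1-\chi$. So $\psi$ is smooth on $\overline\D$. From $u=q\psi+\chi h/p$ and $v=-p\psi+(1-\chi)h/q$ we get
$$\|u\|_2+\|v\|_2\le2\kappa\|\psi\|_2+3\|h\|_2 .$$
Reversing the coefficients of $p,q,u,v,h$ preserves the hypotheses and replaces $\psi(z)$ by $z^{-1}\psi(1/z)$. This exchanges the negative and the nonnegative Fourier coefficients. It therefore suffices to prove that
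\begin{equation}\label{goal}
\Big|\int_\T\psi g\,|dz|\Big|\lesssim\Psi\|g\|_2\|h\|_2\quad\text{for all polynomials $g$ with }g(0)=0 .
\end{equation}
In $\D$ we have $\bar\partial\psi=-hb$, where $b=\chi_0'(|q|^2)\overline{q'}/p$.

We use Uchiyama's lemma (see \cite[Lemma~2.1]{Tr2}): if $w$ is smooth and subharmonic with $0\le w\le B$ on $\overline\D$, then $\int_\D|g|^2\Delta w\log\frac1{|z|}\,dA\lesssim B\|g\|_2^2$ for $g\in H^2$. Since $\Delta\log(1+|q|^2)=4\rho(q)^2$, and similarly for $p$,
\begin{equation}\label{uch}
\int_\D|g|^2\big(\rho(p)^2+\rho(q)^2\big)\log\frac1{|z|}\,dA\lesssim\|g\|_2^2\log\kappa .
\end{equation}

\emph{Case 1: $L<\log(en/L)$.} Here $\Psi=L=\log\kappa$, and we follow the Wolff--Uchiyama proof of the corona theorem. We have $|b|\lesssim\rho(q)$ and $|\partial b|\lesssim\rho(p)^2+\rho(q)^2$. By Green's formula,
$$
\int_\T\psi g\,|dz|=-4\int_\D\big((g'h+gh')b+gh\,\partial b\big)\log\frac1{|z|}\,dA .
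$$
Now \eqref{goal} follows from the Cauchy--Schwarz inequality, \eqref{uch}, and the bound $\int_\D|g'|^2\log\frac1{|z|}\,dA\lesssim\|g\|_2^2$, each applied to both $g$ and $h$.

\emph{Case 2: $N=\log(en/L)\le L$.} Put $d\mu=|q'|\mathbf 1_{\{|q|\le1\}}dA$ and $d\nu=\rho(q)^2dA$, so that $\nu(\C)\le\pi n$. By Stokes' formula, the left side of \eqref{goal} is $\lesssim\int_\D|h|\,|g/z|\,d\mu$. By Carleson's embedding theorem it suffices to show that
\begin{equation}\label{carl}
\mu(X)\lesssim\Psi s\qquad\text{for }X=\D\cap D(\xi,s),\quad\xi\in\T,\quad0<s\le2 .
\end{equation}

We first prove that every disk $D$ of radius $r$ satisfies
\begin{equation}\label{mass}
\mu(D)\lesssim r\,(1+\nu(8D))^\gamma .
\end{equation}
Rescale to $r=1$, and put $a=1+\nu(8D)$, $w=\log(1+|q|^2)$ and $\lambda=\max_{4D}w$. If $\lambda\le C'a$, where $C'$ is a large constant, then \eqref{mass} follows from Lemma~\ref{basic}(b) and Theorem~\ref{power}. Otherwise write $w=H-U$ in $8D$, with $H\ge w\ge0$ harmonic and $U$ the Green potential of $\frac2\pi\nu$. By Harnack's inequality $H\gtrsim\lambda$ on $D$. Thus at each $z\in D$ with $|q(z)|\le1$,
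$$
\lambda\lesssim U(z)\le\int_0^{16}\nu\big(D(z,\tau)\cap8D\big)\frac{d\tau}\tau .
$$
So $\nu(D(z,\tau)\cap8D)\gtrsim\lambda\tau$ for some $\tau>0$, and necessarily $\tau\le1/5$ if $C'$ is large. By Vitali's lemma, $D\cap\{|q|\le1\}$ is covered by disks whose doubles lie in $4D$ and whose radii sum to $O(a/\lambda)$. Lemma~\ref{basic}(b) in each of them gives $\mu(D)\lesssim(a/\lambda)\lambda^\gamma\le a^\gamma$. This proves \eqref{mass}.

The part of $X$ where $1-|z|\le s/n$ has area $O(s^2/n)$. Since $|q'|\le2\rho(q)$ where $|q|\le1$, its $\mu$-measure is $O(s)$ by the Cauchy--Schwarz inequality. The rest of $X$ is covered by the layers
$$X_j=X\cap\{2^{-j-1}s<1-|z|\le2^{-j}s\},\qquad0\le j\le\log_2n .$$
Cover $X_j$ by a family $\mathcal F_j$ of $O(2^j)$ disks of radius $2^{-j-5}s$ centered in $X_j$, such that all the disks $8D$ together have bounded overlap. Put $a_j=2^{-j}\sum_{D\in\mathcal F_j}\nu(8D)$. By \eqref{mass} and H\"older's inequality,
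$$\mu(X_j)\lesssim s(1+a_j)^\gamma .$$
Clearly $a_j\lesssim n2^{-j}$. By \eqref{uch} the measure $(1-|z|)\,d\nu$ on $\D$ has Carleson constant $O(\log\kappa)$, which gives $\sum a_j\lesssim\log\kappa$. Hence $\sum a_j\lesssim L$.

There are $O(N)$ indices with $2^j\le n/L$. By H\"older's inequality they contribute $O(N+N^{1-\gamma}L^\gamma)=O(\Psi)$ to $\sum(1+a_j)^\gamma$. The other indices contribute $\lesssim\sum_{2^j>n/L}(n2^{-j})^\gamma\lesssim L^\gamma$. This proves \eqref{carl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{layers}]
We work in the upper half-plane. We place $M$ generations of zeros, and compensate each zero by making $|f|$ large on a short boundary interval beneath it. Splitting the double zeros of $f^2$ then lets us choose the arguments of the residues.

For $|a|=1/100$ let
$$
F(\zeta)=\frac{\zeta-i}{\zeta+i}\exp\Big(-iM\log\frac{\zeta-1/M}{\zeta+1/M}\Big),\qquad
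U_a(\zeta)=\frac{1-a(\zeta-i)^{-2}}{1-\bar a(\zeta+i)^{-2}} .
$$
The exponential has modulus $e^{M\alpha(\zeta)}$, where $\alpha(\zeta)$ is the angle under which $\Delta=[-1/M,1/M]$ is seen from $\zeta$. Note that
\begin{equation}\label{angle}
0\le M\alpha(\zeta)\le2\im\zeta/\dist(\zeta,\Delta)^2 .
\end{equation}
For $|\zeta|\ge2$, both $\log F$ and $\log U_a$ are analytic and $O(\zeta^{-2})$, uniformly in $M$ and $a$. In the case of $F$ the terms $\mp2i/\zeta$ cancel. Both are purely imaginary for real $\zeta$. With $\theta(\zeta)=\im\zeta/|\zeta+i|^3$ we obtain, for $\im\zeta>0$,
\begin{equation}\label{tails}
\begin{aligned}
&\log|F|\le C\theta&&\text{if }|\zeta|\ge3,\\
&\log|F|\ge-C\theta,\quad\big|\log|U_a|\big|\le C\theta\quad&&\text{if }|\zeta-i|\ge1/2 .
\end{aligned}
\end{equation}
For $|\zeta|\le3$ the second line uses $\alpha\ge0$ and the fact that $U_a$ and $(\zeta-i)/(\zeta+i)$ are unimodular on the real line.

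Let $A\ge8$ be a large integer, and put $y_j=A^{-j-1}$. The constants below do not depend on $A$ until it is fixed. A \emph{site} of generation $j\in\{1,\dots,M\}$ is a pair $I=(x,j)$ with $x\in A^{-j}\mathbb Z\cap[0,1)$ and
\begin{equation}\label{site}
\dist(x,A^{-k}\mathbb Z)\ge y_k\big(2/M+A^{(k-j)/4}\big)\qquad(1\le k<j).
\end{equation}
The proportion of points excluded by \eqref{site} is at most
$$\sum_{k<j}\Big(A^{k-j}+\frac2A\big(2/M+A^{(k-j)/4}\big)\Big)\le\frac CA .$$
So for large $A$ there are at least $A^j/2$ sites of generation $j$. Put $\zeta_I(z)=(z-x)/y_j$, $z_I=x+iy_j$ and $D_I=D(z_I,y_j/2)$. The disks $D_I$ are disjoint, and by \eqref{site} so are the intervals $x+y_j\Delta$. With $y=\im z$ we have
\begin{equation}\label{theta}
\sum_I\theta(\zeta_I(z))=\sum_I\frac{y\,y_j^2}{|z-\bar z_I|^3}\lesssim\sum_j\frac{y\,y_j}{(y+y_j)^2}\lesssim1 .
\end{equation}
With parameters $a_I$ of modulus $1/100$ to be chosen, define the analytic functions
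$$f=\prod_IF(\zeta_I),\qquad g=f^2\prod_IU_{a_I}(\zeta_I).$$
Since the intervals are disjoint, $|f|\le e^{\pi M}$. By \eqref{tails} and \eqref{theta}, $|f|\gtrsim1$ and $|g|\asymp|f|^2$ outside the disks $D_I$ and on their boundaries.

We claim that $|f|\lesssim1$ on $\partial D_I$. The factors with $|\zeta_J|\ge3$ have a bounded product by \eqref{tails} and \eqref{theta}. They include all $J\ne I$ of generation at least $j$. The factor $J=I$ is bounded by \eqref{angle}. Each generation $k<j$ leaves at most one further factor, and for it \eqref{angle} and \eqref{site} give $\log|F(\zeta_J)|\le12A^{(k-j)/2}$. This proves the claim. As $z_I$ is the only zero of $f$ in $D_I$, and is simple, it follows that $|f'(z_I)|\asymp1/y_j$. Also $|g|\lesssim1$ on $D_I$.

We transfer $f$ and $g$ to $\D$ by the map $\tau(z)=(z-i)/(z+i)$. The residue of the transferred quotient $g/f$ at $\tau(z_I)$ is
$$
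\frac{g(z_I)\tau'(z_I)}{f'(z_I)}=-\frac{a_I}{1+\bar a_I/4}\,y_j^2f'(z_I)\tau'(z_I)\prod_{J\ne I}U_{a_J}(\zeta_J(z_I)),
$$
and has modulus $\asymp y_j$. Whatever the parameters, the sites $J\ne I$ of generation at least $j$ change its argument by at most
$$C\sum_J|\zeta_J(z_I)|^{-2}\lesssim A^{-2}+A^{-1}\sum_{k>j}y_k/y_j\lesssim1/A .$$
Fix $A$ so large that this is less than $1/2$. Since $f$ does not depend on the parameters, we can choose the arguments of the $a_I$ generation by generation so that every residue has its argument in $[-1,1]$. The real part of the sum of the residues is then $\gtrsim\sum_jA^jy_j\gtrsim M$.

Finally, multiply $f$ by a large constant, so that $\{|f|\le1\}\subset\bigcup D_I$, and multiply $g$ by a small constant. The transferred pair is admissible, and $\log(1/|\tau|)\gtrsim A^{-M}$ on $\bigcup D_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Now $L=\log\kappa\le n$. If $L$ is less than any given absolute constant, the pair $(1,z^n)$ suffices. So we may assume that $L$ is large. Put $T=\kappa/12$.

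For $x\ge1$, Theorem~\ref{power} provides a polynomial pair $(P,Q)$ of degrees at most $x$ with $|\langle P,Q\rangle|\gtrsim x^\gamma$. By Lemma~\ref{compose}(a), $\capa\{|P|\le1\}\gtrsim1$. The Bernstein--Walsh inequality then gives $|P(w)|,|Q(w)|\le(C(1+|w|))^x$. Hence, if $|f|,|g|\le e^{C_0M}$ with $M\ge1$, the pair $(f_1,g_1)$ of Lemma~\ref{compose}(b) is bounded by $e^{C_1Mx}$, for an absolute constant $C_1\ge C_0$.

If $N\ge2C_1$, take $M=\lfloor N/(2C_1)\rfloor$, the pair $(f,g)$ of Theorem~\ref{layers}, and $\delta=e^{-C_0M}\ge e^{-N/2}$. Otherwise take $M=1$, $(f,g)=(e^8z,1)$ and $\delta=4$. Since $n\ge Le^{N-1}$, in both cases
$$M\asymp N,\qquad\delta n\ge4L,\qquad\delta\ge e^{-L}.$$
With $x=L/(2C_1M)\ge1$ we obtain an admissible pair $(f_1,g_1)$ such that
$$
|f_1|,|g_1|\le T,\qquad\{|f_1|\le1\}\subset D(0,e^{-2\delta}),\qquad
V:=|\langle f_1,g_1\rangle|\gtrsim Mx^\gamma\asymp L^\gamma N^{1-\gamma}.
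$$

Put $f_0(z)=f_1(e^{-\delta}z)$ and $g_0(z)=g_1(e^{-\delta}z)$. Let $p$ and $p_1$ be their Taylor polynomials of degree $n$. On $\overline\D$ the truncation errors are at most $Te^{-\delta n}/\delta\le\eta:=T\kappa^{-3}$. Both $\eta$ and $T\eta$ are small. For $e^{-\delta}\le|z|\le1$ we have $|f_0|\ge1$, and so $|p|\ge1/2$. Define
$$
\widetilde g=p_1+4Tz^n,\qquad q=2+\omega\widetilde g\qquad(|\omega|\le1).
$$
For $|z|\le e^{-\delta}$ we have $|\widetilde g-g_0|\le5\eta$. At a point of $\overline\D$ with $|p|<1/2$ we thus have $|g_0|\le1$, $|\widetilde g|\le3/2$ and $|q|\ge1/2$. If $|\omega|=1$, then moreover
$$2T|z|^n\le|q(z)|\le6T|z|^n\qquad(|z|\ge1).$$
So for $|\omega|=1$ we have $\epsilon(p,q)\ge1/2$ and $\kappa(p,q)\le12T=\kappa$.

Let $\sigma(\omega)$ be the sum of the residues of $1/(pq)$ at the zeros of $p$ in $\D$. It is analytic for $|\omega|\le1$, and
$$
-4\sigma'(0)=\frac1{2\pi i}\oint_{|z|=e^{-\delta}}\frac{\widetilde g}p\,dz .
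$$
On this circle $|\widetilde g/p-g_0/f_0|\le10\eta+2T\eta\le1$, and the same integral of $g_0/f_0$ equals $e^\delta\langle f_1,g_1\rangle$. By Cauchy's estimate we can fix $\omega\in\T$ with $|\sigma(\omega)|\ge(V-1)/4$.

Now let $pu+qv=1$. Since $v/p=1/(pq)-u/q$, and $u/q$ is analytic at the zeros of $p$,
$$
|\sigma(\omega)|=\Big|\frac1{2\pi i}\oint_\T\frac vp\,dz\Big|
=\Big|\frac1{2\pi i}\oint_\T\Big(\frac1{pq}-\frac uq\Big)dz\Big|\le\frac1T+\frac{\|u\|_2}{2T}.
$$
Hence $\|S^{-1}\|\ge\|u\|_2\ge T(V-3)/2$. Also $\|S\|\ge\|q\|_2\ge2T$. Therefore $\cond(S)\ge T^2(V-3)$. This proves the assertion, because $V\gtrsim L^\gamma$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
As $\gamma>0$, we have $L^\gamma(\log(en/L))^{1-\gamma}\lesssim n^\gamma$ for $1\le L\le n$. The first statement follows from Theorem~\ref{main}, with $\kappa=\max(e,\kappa(p,q))$ in (a) and $\kappa=e^n$ in (b).

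Let $m=n$. For $z\in\T$ the row vector $(1,z,\dots,z^{2n-1})S(p,q)$ has norm $\sqrt{n(|p(z)|^2+|q(z)|^2)}$. Hence
$$\|(p,q)\|_\infty/\sqrt2\le\|S(p,q)\|\le\sqrt2\,\|(p,q)\|_\infty .$$
Applied to perturbations of $(p,q)$, this also gives $\sigma_{\rm str}\asymp\epsilon(p,q)$. For nonsingular $S$ it follows that $\sigma_{\rm str}^2/(\sigma_{\min}\sigma_{\max})\asymp\cond(S)/\kappa(p,q)^2$. The inequality $\sigma_{\min}\le\sigma_{\rm str}$ holds because $\sigma_{\min}$ is the distance to all singular matrices.
\end{proof}

\section{Conclusions and topics for future research}

For $m\ge n$ and $e\le\kappa\le e^n$ we have found the exact order of the worst Sylvester condition number of complex polynomials with $\kappa(p,q)\le\kappa$. It exceeds $\kappa^2$ by a factor which grows from a logarithm to $n^\gamma$. Any estimate for Littlewood's exponent now gives an estimate for Sylvester matrices, and conversely.

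Several questions remain. For $\kappa>e^n$ we have only the upper bound $Cn^\gamma\kappa^2$, and we do not claim that it is attained at each such $\kappa$. Our constants are not explicit, and our extremal pairs have complex coefficients. It would also be interesting to know whether the same exponent appears for common divisors of higher degree, and for Sylvester matrices written in other polynomial bases.

\end{document}
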